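# Edge Interactions by Stepwise Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of deleting an edge on a spectral moment depends on which other edges have already been deleted. This raises a basic question: *how far can one deletion shift the effect of another?* Cai and Zafarani (2026) answer it for every moment order by interpolating between four transition matrices and integrating a mixed derivative. We give a **shorter proof that uses only finite sums**, with the same hypotheses and constants. The idea is to delete each edge from one step of the random walk at a time. For the $k$-th moment, this splits the interaction into the cells of a $k\times k$ grid, each equal to the trace of a single matrix product. The $k$ **diagonal cells** give the first term of the bound, and the $k(k-1)$ **off-diagonal cells** give the second. The same count bounds interactions among any number of edges.

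## 1 Introduction

Spectral moments describe a graph through the return probabilities of its random walk. Moment-guided edge sampling (Cai and Zafarani, 2026) ranks edges by how their removal changes these moments. Each removal alters the graph, however, so a moment change computed earlier may no longer be correct. The error that one deletion causes in the moment change of another is called their *interaction*.

Cai and Zafarani bound this interaction, for every order $k$, using only the transition columns at the endpoints of the two edges (their Theorem 4). Their proof is the only earlier one we know. It builds a bilinear family of matrices, checks that the family is substochastic, and writes the interaction as a double integral. It then differentiates the trace of a matrix power twice, controls the interpolated perturbations by convexity, and applies a trace inequality.

**Present work.** We replace everything before the trace inequality by one telescoping sum. A $k$-th power has $k$ factors, and a deletion can be applied to these factors one after another. Two deletions then act either on the *same factor*, in $k$ ways, or on *different factors*, in $k(k-1)$ ways. These are the two coefficients in the theorem. The paper contains two results:

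- We give a **self-contained proof of the interaction bound at full strength**, with no differentiation, integration, or convexity (Section 3).
- We extend the bound to **any number of deleted edges** by running the same proof on a grid of higher dimension (Section 4).

Appendix A adds a short derivation of Cai and Zafarani's low-rank formula for moment changes. It is independent of the rest of the paper.

## 2 Preliminaries

**Transition Matrix and Moments.** Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. Column $i$ of its transition matrix $P_G$ is the uniform distribution on the neighbors of $i$, or zero if $i$ has no neighbors. The $k$-th moment is $m_k(G)=\frac1n\operatorname{Tr}(P_G^k)$. Deleting an edge $e$ keeps all $n$ nodes and alters only the columns in its endpoint set $T_e$.

**Interactions.** Two distinct edges $e,h\in E$ have interaction

$$
I_k^G(e,h)=m_k(G-e-h)-m_k(G-e)-m_k(G-h)+m_k(G).
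$$

**Matrix Norms.** We measure a matrix by the largest and by the total $\ell_1$-norm of its columns:

$$
\|M\|_1=\max_i\|M_{:i}\|_1,
\qquad
\|M\|_\Sigma=\sum_i\|M_{:i}\|_1 .
$$

The first is the operator norm on $\ell_1$, so it is submultiplicative. Every graph satisfies $\|P_G\|_1\le1$.

## 3 Stepwise Edge Deletion

### 3.1 Interaction Bound

**Trace inequality.** For any real $n\times n$ matrices $M_1,\dots,M_k$ and any position $j$,

$$
\bigl|\operatorname{Tr}(M_1\cdots M_k)\bigr|
\le
\|M_j\|_\Sigma\prod_{t\ne j}\|M_t\|_1 .
\tag{1}
$$

Indeed, put $B=M_{j+1}\cdots M_kM_1\cdots M_{j-1}$. The trace equals $\sum_{u,v}B_{uv}(M_j)_{vu}$, and $|B_{uv}|\le\|B\|_1\le\prod_{t\ne j}\|M_t\|_1$. This standard estimate is the step we share with the original proof.

**Perturbation parameters.** Let $P_{00},P_{10},P_{01},P_{11}$ be the transition matrices of $G$, $G-e$, $G-h$, $G-e-h$, respectively. For $x,y\in\{0,1\}$, put

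$$
X_y=P_{1y}-P_{0y},
\qquad
Y_x=P_{x1}-P_{x0},
\qquad
Z=P_{11}-P_{10}-P_{01}+P_{00}.
$$

The parameters of Cai and Zafarani are

$$
s_e=\sum_{i\in T_e}\max_{y}\|(X_y)_{:i}\|_1,
\qquad
\alpha_e=\max_{i\in T_e}\max_{y}\|(X_y)_{:i}\|_1,
\qquad
\beta=\|Z\|_\Sigma,
$$

together with $s_h,\alpha_h$, which are formed in the same way from $Y_x$ and $T_h$. The columns of $X_y$ vanish outside $T_e$ and those of $Y_x$ vanish outside $T_h$, so

$$
\|X_y\|_\Sigma\le s_e,\qquad
\|X_y\|_1\le\alpha_e,\qquad
\|Y_x\|_\Sigma\le s_h,\qquad
\|Y_x\|_1\le\alpha_h .
\tag{2}
$$

**Theorem 1 (Interaction bound; Cai and Zafarani, 2026).** *Let $e,h$ be distinct edges of $G$ and let $k\ge2$ be an integer. Then*

$$
\boxed{\;
|I_k^G(e,h)|\le\frac{k\beta+k(k-1)\min\{s_e\alpha_h,\;s_h\alpha_e\}}{n}.
\;}
$$

*The edges may be adjacent, and their removal may isolate nodes.*

*Proof.* In the product $P_G^k$, delete $e$ from the first $a$ factors and $h$ from the first $b$ factors, and call the resulting trace $F(a,b)$. With $[\,\cdot\,]$ denoting the indicator of a condition,

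$$
F(a,b)=\operatorname{Tr}\prod_{t=1}^{k}P_{[t\le a]\,[t\le b]},
\qquad 0\le a,b\le k,
$$

where the factors are ordered from left to right. Telescoping in both arguments gives

$$
nI_k^G(e,h)=F(k,k)-F(k,0)-F(0,k)+F(0,0)=\sum_{a,b=1}^{k}\delta_{ab},
$$

where $\delta_{ab}=F(a,b)-F(a,b-1)-F(a-1,b)+F(a-1,b-1)$.

The four products in $\delta_{ab}$ differ only in whether $e$ is deleted from factor $a$ and whether $h$ is deleted from factor $b$. A product is linear in each factor, so

$$
\delta_{ab}=
\begin{cases}
\operatorname{Tr}\bigl(P_{11}^{\,a-1}\,Z\,P_{00}^{\,k-a}\bigr), & a=b,\\[3pt]
\operatorname{Tr}\bigl(P_{11}^{\,a-1}\,X_1\,P_{01}^{\,b-a-1}\,Y_0\,P_{00}^{\,k-b}\bigr), & a<b,\\[3pt]
\operatorname{Tr}\bigl(P_{11}^{\,b-1}\,Y_1\,P_{10}^{\,a-b-1}\,X_0\,P_{00}^{\,k-a}\bigr), & a>b.
\end{cases}
$$

Now apply (1), using (2) and $\|P_{xy}\|_1\le1$. For each of the $k$ cells with $a=b$, the choice $j=a$ gives $|\delta_{aa}|\le\beta$. For each of the other $k(k-1)$ cells, the choice $j=a$ gives $|\delta_{ab}|\le s_e\alpha_h$, and the choice $j=b$ gives $|\delta_{ab}|\le s_h\alpha_e$. Adding over the cells proves the theorem. $\square$

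### 3.2 Reading the Grid

The cell $(a,b)$ is the joint effect of removing $e$ at one step of the walk and $h$ at a possibly different step. A single step uses a single column of the transition matrix, so it can be affected by both deletions only at a common endpoint. The diagonal cells therefore vanish when $T_e\cap T_h=\varnothing$. The off-diagonal cells come from walks that meet the two endpoint sets at different times, and the number of such pairs of times accounts for the quadratic dependence on $k$.

## 4 Stepwise Deletion for Several Edges

Section 3 used one grid axis per edge. We now take distinct edges $e_1,\dots,e_p$ and use $p$ axes.

**Setting and notation.** For $x\in\{0,1\}^p$, let $P_x$ be the transition matrix after deleting the edges $e_j$ with $x_j=1$. Their joint interaction is

$$
I_k^G(e_1,\dots,e_p)=\frac1n\sum_{x\in\{0,1\}^p}(-1)^{p-(x_1+\dots+x_p)}\operatorname{Tr}(P_x^k).
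$$

For $S\subseteq\{1,\dots,p\}$, form $\nabla_SP$ by taking the value at $x_j=1$ minus the value at $x_j=0$, successively for each $j\in S$. This matrix depends on the coordinates outside $S$. Let $\sigma_S$ and $\alpha_S$ be the maxima of $\|\nabla_SP\|_\Sigma$ and $\|\nabla_SP\|_1$ over those coordinates. Write $(k)_q=k(k-1)\cdots(k-q+1)$.

**Proposition 2 (Interactions among several edges).** *For all integers $k,p\ge1$,*

$$
|I_k^G(e_1,\dots,e_p)|
\le
\frac1n\sum_{\pi}(k)_{|\pi|}\,
\min_{S\in\pi}\Bigl(\sigma_S\prod_{S'\in\pi\setminus\{S\}}\alpha_{S'}\Bigr),
$$

*where $\pi$ runs over the partitions of $\{1,\dots,p\}$ into nonempty blocks.*

*Proof.* For $a\in\{0,\dots,k\}^p$, let $F(a)$ be the trace obtained by deleting each $e_j$ from the first $a_j$ factors of $P_G^k$. Telescoping in every coordinate writes $nI_k^G(e_1,\dots,e_p)$ as the sum of the mixed differences of $F$ over the unit cells. Index these cells by their upper corners $a\in\{1,\dots,k\}^p$.

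Within cell $a$, the status of $e_j$ varies only in factor $a_j$. By linearity in each factor, the cell contributes the trace of one product, whose $t$-th factor is a value of $\nabla_{S_t}P$ with $S_t=\{j:a_j=t\}$. Factors with $S_t=\varnothing$ are transition matrices. The nonempty sets $S_t$ form a partition $\pi$, and (1) bounds the absolute contribution by the displayed minimum. A given $\pi$ arises from exactly $(k)_{|\pi|}$ cells, one for each assignment of distinct positions to its blocks. $\square$

**Explicit degree parameters.** Let $d_e$ be the smaller of the degrees in $G$ of the endpoints of $e$.

**Corollary 3 (Edges with disjoint endpoints).** *If no two of $e_1,\dots,e_p$ share an endpoint, then*

$$
|I_k^G(e_1,\dots,e_p)|\le\frac{2^{p+1}\,(k)_p}{n\,d_{e_1}\cdots d_{e_p}} .
$$

*Proof.* Each column of $P_x$ depends on at most one coordinate of $x$. Hence $\nabla_SP=0$ for $|S|\ge2$, and only the partition into singletons contributes. At an endpoint of degree $d$, a deletion removes mass $1/d$ from one entry of the column and adds total mass at most $1/d$ to the others. Thus $\alpha_{\{j\}}\le2/d_{e_j}$ and $\sigma_{\{j\}}\le4/d_{e_j}$, and Proposition 2 gives the bound. $\square$

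For $p=2$, this recovers the estimate $8k(k-1)/(n\,d_ed_h)$ of Cai and Zafarani.

## 5 Related Work

**Edge interactions and traces.** Theorem 1 and its parameters are due to Cai and Zafarani (2026), and inequality (1) is a product form of their Lemma 3. For adjacency matrices, Neykov et al. (2019) study how two added edges jointly change traces of powers, using closed-walk counts and eigenvalue perturbation. In that setting an edge changes the matrix by a fixed amount, so the term $Z$ caused by degree normalization does not arise.

**Telescoping and finite differences.** Replacing the arguments of a function one at a time is a classical device, familiar from Lindeberg (1922) and from hybrid arguments in cryptography. For matrix powers it gives

$$
M^k-N^k=\sum_{j=0}^{k-1}N^{k-1-j}(M-N)M^j,
$$

which Beckermann et al. (2018, Proposition 3.1) use to analyze low-rank updates. Our grid is a two-parameter form of this identity. Tropp (2026) uses matrix differences, including second differences of powers, to avoid high-order derivatives in universality proofs for random matrices. Expansions of mixed differences over set partitions, as in Proposition 2, appear in the discrete Faà di Bruno formula of Duarte and Torres (2008). We claim no novelty for these techniques. Our contribution is their application to the interaction bound.

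## 6 Conclusion

We proved the interaction bound of Cai and Zafarani by deleting edges from one factor of a matrix power at a time. The interaction becomes a sum of $k^2$ explicit traces, each controlled by the same elementary inequality, and the coefficients $k$ and $k(k-1)$ count the two kinds of terms. With more edges, the same count is organized by set partitions.

## References

B. Beckermann, D. Kressner, and M. Schweitzer. Low-rank updates of matrix functions. *SIAM Journal on Matrix Analysis and Applications*, 39, 2018. arXiv:1707.03045.

W. Cai and R. Zafarani. Moment-guided edge sampling. arXiv:2609.30472, 2026.

P. Duarte and M. J. Torres. A discrete Faà di Bruno's formula. arXiv:0811.4343, 2008.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

M. Neykov, J. Lu, and H. Liu. Combinatorial inference for graphical models. *The Annals of Statistics*, 47, 2019. arXiv:1608.03045.

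J. A. Tropp. Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803, 2026.

## A Low-rank Moment Change by Comparing Coefficients

A batch of edits touching $r$ nodes replaces $P$ by $P+CR^\top$. Here $C\in\mathbb R^{n\times r}$ lists the column changes and $R\in\mathbb R^{n\times r}$ lists the corresponding standard basis vectors. Cai and Zafarani derive the following formula by grouping matrix words and accounting for their cyclic rotations. A standard comparison of coefficients produces the weight $k/\ell$ without counting rotations.

**Proposition 4 (Low-rank formula; Cai and Zafarani, 2026).** *Let $H_t=R^\top P^tC$. For every integer $k\ge1$,*

$$
\operatorname{Tr}\bigl((P+CR^\top)^k\bigr)-\operatorname{Tr}(P^k)
=
\sum_{\ell=1}^k\frac{k}{\ell}
\sum_{\substack{a_1,\dots,a_\ell\ge0\\ a_1+\dots+a_\ell=k-\ell}}
\operatorname{Tr}(H_{a_1}\cdots H_{a_\ell}).
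$$

*Proof.* Put $Q=CR^\top$ and $g(z)=\operatorname{Tr}\bigl((P+zQ)^k\bigr)=\sum_{\ell=0}^kc_\ell z^\ell$. The left-hand side is $c_1+\dots+c_k$. The product rule and cyclicity of the trace give $g'(z)=k\operatorname{Tr}\bigl((P+zQ)^{k-1}Q\bigr)$. Comparing coefficients of $z^{\ell-1}$,

$$
\ell\,c_\ell=k\sum_{\substack{a_1,\dots,a_\ell\ge0\\ a_1+\dots+a_\ell=k-\ell}}\operatorname{Tr}(P^{a_1}Q\cdots P^{a_\ell}Q).
$$

Substituting $Q=CR^\top$ and moving the last $R^\top$ to the front turns each summand into $\operatorname{Tr}(H_{a_1}\cdots H_{a_\ell})$. $\square$
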